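\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage[margin=1.1in]{geometry}
\usepackage{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\bbS}{\mathbb S}
\newcommand{\Av}{\mathbb A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\BX}{{\bf X}}
\newcommand{\BY}{{\bf Y}}
\newcommand{\BZ}{{\bf Z}}
\newcommand{\BD}{{\bf D}}
\newcommand{\bS}{{\bf S}}
\newcommand{\bb}{{\bf b}}
\newcommand{\be}{{\bf e}}
\newcommand{\br}{{\bf r}}
\newcommand{\bs}{{\bf s}}
\newcommand{\bt}{{\bf t}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bz}{{\bf z}}
\newcommand{\bom}{{\bm\omega}}
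\newcommand{\0}{\mathbf 0}
\newcommand{\one}{\mathbf 1}
\newcommand{\vep}{\varepsilon}
\newcommand{\cip}{\stackrel{P}{\to}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\title{Kernel PCA for multivariate extremes at every threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study kernel PCA applied to the extremal angles of a heavy-tailed linear factor model. Avella Medina, Davis and Samorodnitsky found the limit of the Frobenius distance between the kernel matrix and its noise-free version, away from the critical tail indices and, for the heavier tails, when only $o(\sqrt n)$ of the $n$ observations are retained. We find the limit for every tail index, every intermediate threshold, every smoothness index $\theta\in(0,2]$ of the kernel and general regularly varying factors. A phase transition appears at $\sqrt n$ extremes, where the stable limit gives way to a Poisson integral and then to a constant. In each regime we also obtain the exact limits of the operator norm and of the eigenvector error. Finally, we analyze the preimages. For powered exponential kernels with $\theta\le1$ and a small bandwidth, all preimages lie within $O_P(1/u_n)$ of the atoms of the angular measure, where $u_n$ is the threshold, however heavy the tails are. This fails for every $\theta>1$.
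\end{abstract}

\maketitle

\section{Introduction}

The dependence between the extreme values of a heavy-tailed random vector is described by its angular measure, which has to be learned from the directions of the few largest observations. Dimension reduction is therefore attractive, and principal component analysis (PCA) has been adapted to this task by \cite{cooley2019}, \cite{dreessabourin2021} and \cite{drees2025}. Kernel PCA \citep{scholkopf1997} carries out the same analysis in a space of functions. Mapping the result back to the original space produces the so-called preimages, which serve as denoised data \citep{mika1998}.

\cite{ads2022} introduced kernel PCA as a tool for clustering extremes. They studied it in a linear factor model with asymptotically Pareto factors of index $\alpha$, where the angular measure has finitely many atoms. Their main results, Theorems 2, 4 and 5, concern the difference $\Delta$ between the kernel matrix of the extremal angles and the matrix obtained by moving each angle to its atom.\footnote{Numbering and comparisons refer to the arXiv text. We have not been able to consult the journal version.} For kernels with smoothness index $\theta\in[1,2]$, they find the limit of $\|\Delta\|_{\rm F}$ when $\alpha>2\theta$, when $\alpha<2$, and when $2<\alpha<2\theta$. In the last two cases the threshold $u_n$ must satisfy $nu_n^{-2\alpha}\to0$, which says that the number $N_n$ of extremes is $o(\sqrt n)$. This restriction matters in practice: keeping $200$ of $10{,}000$ observations, as in their experiments, gives $N_n^2/n=4$. The eigenvectors are then controlled by the Davis--Kahan upper bound, and the consequences for the preimages are discussed informally.

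In this work we remove the restrictions on $\alpha$, $\theta$ and $u_n$, and allow arbitrary regularly varying tails. Put $\rho=\min(\theta,1)$. For asymptotically Pareto factors the result is the following.
\begin{center}
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\hline
Tail index & Extremes & Order of $\|\Delta\|_{\rm F}^2$ & Limit\\
\hline
$\alpha>2\rho$ & any number & $u_n^{-2\rho}$ & constant\\
$\alpha=2\rho$ & any number & $u_n^{-2\rho}\log\min(u_n^\alpha,nu_n^{-\alpha})$ & constant\\
$\alpha<2\rho$ & $N_n\ll\sqrt n$ & $u_n^{\alpha-4\rho}n^{2\rho/\alpha-1}$ & positive stable\\
$\alpha<2\rho$ & $N_n\sim\sqrt{\tau n}$ & $n^{-1/2}$ & Poisson integral\\
$\alpha<2\rho$ & $N_n\gg\sqrt n$ & $u_n^{-\alpha}$ & constant\\
\hline
\end{tabular}
\end{center}
The three earlier theorems fall within the first and third rows. The last two rows are governed by observations in which two factors are large simultaneously, and whose angles lie on the arcs joining the atoms. In all five rows we also find the limits of $\|\Delta\|_{\rm op}$ and of the eigenvector error itself. In particular, the Davis--Kahan bound has the right order.

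The preimages can be much more accurate than the eigenvectors. For $\theta\le1$ and well separated atoms, we show that they approach the atoms at rate $u_n^{-1}$ for every $\alpha>0$, and we identify the rescaled limit. For $\theta>1$, and in particular for the Gaussian kernel, they need not approach the atoms at all.

Several ingredients come from earlier work. The limit law of a single rescaled angle is Theorem 4.1 of \cite{ads2021}, and the use of point processes in the third row is due to \cite{ads2022}. The measure describing two large factors is an instance of hidden regular variation; see \cite{lindskog2014} and \cite{das2022}. The comparison of a kernel matrix with an integral operator is in the spirit of \cite{koltchinskii2000}, and first order expansions of eigenspaces are classical \citep{stewart1990}. For Pareto-like factor models, \citet[Proposition 3.1]{zhang2023} bound the Wasserstein bias of the extremal angles, with a term of order $u_n^{-\min(1,\alpha)}$ up to logarithms. Theorem \ref{t:add} below gives exact limits for averages of this kind.

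Section 2 sets up kernel PCA. Section 3 gives deterministic expansions that reduce the matrix problem to averages over single observations. Section 4 contains the limit theorems for the linear factor model, and their proofs are collected in the Appendix.

\section{Background on kernel PCA}

Let $\bbS$ be the Euclidean unit sphere in $\RR^d$. Throughout, $R:\RR^d\to\RR$ is continuous, symmetric, non-negative definite and differentiable outside the origin, and
\begin{equation}\label{e:R}
R(\0)-R(\bx)\sim d_\theta\|\bx\|^\theta,\qquad \bx\to\0,
\end{equation}
for some $\theta\in(0,2]$ and $d_\theta>0$. The main examples are the powered exponential kernels $\exp(-\gamma\|\bx\|^\theta)$. Let $\cH$ be the reproducing kernel Hilbert space of $R$ and $\phi$ its feature map, so that $\langle\phi(\bx),\phi(\by)\rangle=R(\bx-\by)$.

Given $\BY_1,\dots,\BY_N\in\bbS$, where later $N=N_n$, define $\Phi:\RR^N\to\cH$ by $\Phi\bx=N^{-1/2}\sum_ix_i\phi(\BY_i)$. The kernel matrix is
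\[
C_n=\Phi^*\Phi=N^{-1}\{R(\BY_i-\BY_j)\}_{i,j=1}^N .
\]
Let $\lambda_1\ge\dots\ge\lambda_N$ be its eigenvalues, set $\lambda_{N+1}=0$, and let the columns of $V_m$ be orthonormal eigenvectors for the first $m$ of them. Write $\br_\bv=\Phi^*\phi(\bv)=N^{-1/2}(R(\bv-\BY_i))_{i\le N}$. A \emph{preimage} $T_n(\bz)$ of $\bz\in\bbS$ is any maximizer over $\bv\in\bbS$ of
\begin{equation}\label{e:fn}
f_n(\bv,\bz)=\br_\bv^\top V_mV_m^\top\br_\bz .
\end{equation}
Up to the factor $N$, this is the criterion of \cite{ads2022}, in which each principal component is weighted by its eigenvalue. Our statements hold for every choice of eigenvectors and of maximizers.

\section{Some insights into the perturbation of a discrete signal}

Fix distinct points $\bs_1,\dots,\bs_p\in\bbS$, called atoms, and suppose that each $\BY_i$ carries a label $\ell_i\in\{1,\dots,p\}$. Let $\hat\pi_k$ be the proportion of labels equal to $k$, and put
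\[
\hat\Pi={\rm diag}(\hat\pi_1,\dots,\hat\pi_p),\qquad K=\{R(\bs_k-\bs_l)\}_{k,l=1}^p,\qquad \BD_i=\BY_i-\bs_{\ell_i}.
\]
We use the averages
\[
\Av_n(\psi)=\frac1N\sum_{i=1}^N\psi(\ell_i,\BY_i),\qquad M_q=\frac1N\sum_{i=1}^N\|\BD_i\|^q .
\]
The letter $c$ denotes a finite constant that can change between occurrences.

\subsection{The kernel matrix and its eigenvectors}

Let $H$ be the $N\times p$ matrix with entries $N^{-1/2}\one(\ell_i=k)$, so that $H^\top H=\hat\Pi$. The noise-free kernel matrix and the perturbation are
\[
C_n^{(0)}=HKH^\top,\qquad \Delta=C_n-C_n^{(0)} .
\]
If $K$ is invertible and all $\hat\pi_k>0$, then $C_n^{(0)}$ has rank $p$. Let the columns of $V^{(0)}$ be its $p$ leading orthonormal eigenvectors. The eigenvector error is
\[
\cE_n=\min_O\|V_pO-V^{(0)}\|_{\rm F},
\]
the minimum being over orthogonal $p\times p$ matrices. This is the quantity bounded by the Davis--Kahan theorem in the form of \cite{yu2015}. \emph{In statements about $\cE_n$, and only there, we assume that $K$ is invertible.} This is automatic for the powered exponential kernels.

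Define $g(k,\by)\in\RR^p$ by $g_l(k,\by)=R(\by-\bs_l)-R(\bs_k-\bs_l)$, and define $g^0(k,\bx)\in\RR^p$ by
\[
g^0_l(k,\bx)=\begin{cases}-d_\theta\|\bx\|^\theta\,\one(\theta\le1),& l=k,\\
\langle\nabla R(\bs_k-\bs_l),\bx\rangle\,\one(\theta\ge1),& l\ne k.\end{cases}
\]
The function $g^0(k,\cdot)$ is positively homogeneous of degree $\rho=\min(\theta,1)$ and is $\rho$-H\"older on $\RR^d$. Since $R$ is bounded, our assumptions give
\begin{equation}\label{e:g}
\|g(k,\bs_k+\bx)\|\le c\|\bx\|^\rho\ \ (\bx\in\RR^d),\qquad
g(k,\bs_k+\bx)=g^0(k,\bx)+o(\|\bx\|^\rho)\ \ (\bx\to\0).
\end{equation}
The next result expresses all three errors through the $p\times p$ matrix $\hat\Sigma=\Av_n(gg^\top)$.

\begin{proposition}\label{p:det}
Suppose that $\min_k\hat\pi_k\ge c_0>0$. Let $Q=I-H\hat\Pi^{-1}H^\top$ and $F=Q\Delta H\hat\Pi^{-1}$. With constants depending only on $R$, the atoms and $c_0$,
\begin{align}
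\|\Delta\|_{\rm F}&=\bigl[2\tr(\hat\Pi\hat\Sigma)\bigr]^{1/2}+O(M_\rho),\label{e:detF}\\
\|\Delta\|_{\rm op}&=\|\hat\Pi^{1/2}\hat\Sigma\hat\Pi^{1/2}\|_{\rm op}^{1/2}+O(M_\rho),\label{e:detop}\\
\cE_n&=\bigl[\tr(\hat\Pi^{-1}K^{-1}F^\top FK^{-1})\bigr]^{1/2}+O(\|\Delta\|_{\rm op}^2)\label{e:detE1}\\
&=\bigl[\tr(\hat\Pi^{-1}K^{-1}\hat\Sigma K^{-1})\bigr]^{1/2}+O(M_\rho).\label{e:detE2}
\end{align}
\end{proposition}

\begin{proof}
Let $G$ have rows $N^{-1/2}g(\ell_i,\BY_i)^\top$, and let $E$ be the Gram matrix of the vectors $N^{-1/2}[\phi(\BY_i)-\phi(\bs_{\ell_i})]$. Expanding the inner products in $\cH$ gives
\[
\Delta=GH^\top+HG^\top+E,\qquad G^\top G=\hat\Sigma .
\]
Since $E$ is non-negative definite and $\|\BD_i\|\le2$,
\begin{equation}\label{e:trE}
\|E\|_{\rm F}\le\tr E=\frac2N\sum_i[R(\0)-R(\BD_i)]\le cM_\theta\le cM_\rho .
\end{equation}
By \eqref{e:g} the entries of $H^\top G$ are $O(M_\rho)$, so $\|G-QG\|_{\rm F}=O(M_\rho)$. Hence $\Delta$ is within $O(M_\rho)$, in Frobenius norm, of $\tilde\Delta=QGH^\top+HG^\top Q$. As $QH=0$, the non-zero eigenvalues of $\tilde\Delta$ are the non-zero singular values of $QGH^\top$, taken with both signs. Moreover $\|QGH^\top-GH^\top\|_{\rm F}=O(M_\rho)$, and $GH^\top$ has the same non-zero singular values as $G\hat\Pi^{1/2}$. This proves \eqref{e:detF} and \eqref{e:detop}.

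For \eqref{e:detE1} we may assume that $\delta=\|\Delta\|_{\rm op}$ is small, because $\cE_n\le2\sqrt p$ and $F=O(\delta)$. Write $C_n^{(0)}=UBU^\top$, where $U=H\hat\Pi^{-1/2}$ has orthonormal columns and $B=\hat\Pi^{1/2}K\hat\Pi^{1/2}$. Both $B$ and $B^{-1}$ are bounded, $Q=I-UU^\top$, and $V^{(0)}$ may be replaced by $U$ in the definition of $\cE_n$. Let $\tilde V=V_pO$ attain the minimum. By the polar decomposition, $U^\top\tilde V$ is symmetric and non-negative definite.

We have $C_n\tilde V=\tilde V\tilde B$ with $\tilde B=\tilde V^\top C_n\tilde V$, and $\tilde B^{-1}$ is bounded by Weyl's inequality. Since $QC_n=Q\Delta$,
\[
Q\tilde V=Q\Delta\tilde V\tilde B^{-1}=O(\delta).
\]
From $(U^\top\tilde V)^2=I-\tilde V^\top Q\tilde V$ we get $U^\top\tilde V=I+O(\delta^2)$, so $\tilde V-U=Q\tilde V+O(\delta^2)=O(\delta)$. Therefore $\tilde B=B+O(\delta)$, and
\[
\tilde V-U=Q\Delta UB^{-1}+O(\delta^2)=FK^{-1}\hat\Pi^{-1/2}+O(\delta^2).
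\]
These matrices have $p$ columns, so the estimates hold in Frobenius norm, and \eqref{e:detE1} follows. Finally, $Q\tilde\Delta H\hat\Pi^{-1}=QG$ gives $\|F-G\|_{\rm F}=O(M_\rho)$, while $\delta^2=O(M_{2\rho}+M_\rho^2)=O(M_\rho)$ by \eqref{e:detop}. This proves \eqref{e:detE2}.
\end{proof}

\subsection{The preimage criterion}

The preimages can be studied without estimating any eigenvector, because the discarded components are small.

\begin{proposition}\label{p:pre}
Let $p\le m\le N$ and $P=I-V_mV_m^\top$. Then
\begin{equation}\label{e:split}
f_n(\bv,\bz)=\frac1N\sum_{i=1}^NR(\bz-\BY_i)R(\bv-\BY_i)-\br_\bv^\top P\br_\bz,
\qquad \|P\Phi^*\|^2_{\rm op}=\lambda_{m+1}\le cM_\theta .
\end{equation}
\end{proposition}

\begin{proof}
The two equalities follow from the definitions. Let $\Phi_0$ be defined as $\Phi$ is, with $\bs_{\ell_i}$ in place of $\BY_i$. It has rank at most $p$, so $\lambda_{m+1}\le\lambda_{p+1}\le\|\Phi-\Phi_0\|_{\rm op}^2=\|E\|_{\rm op}$. Now use \eqref{e:trE}.
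\end{proof}

\section{Applications to the linear factor model}

Let $\BX=A\BZ$, where $A$ is a non-negative $d\times p$ matrix and $p\ge2$. Write its columns as $w_k\bs_k$ with $w_k>0$ and $\bs_k\in\bbS$, and assume that the $\bs_k$ are distinct. The factors $Z_1,\dots,Z_p$ are i.i.d.\ and non-negative, and $\PP(Z_1>x)$ is regularly varying with index $-\alpha<0$. Put
\[
\xi_k=w_kZ_k,\qquad \beta(x)=\PP(\|\BX\|>x),\qquad \pi_k=\frac{w_k^\alpha}{\sum_jw_j^\alpha},\qquad \Pi={\rm diag}(\pi_1,\dots,\pi_p).
\]
Then $\max_k\xi_k\le\|\BX\|\le\sum_k\xi_k$. The tails of both bounds are asymptotic to $\sum_k\PP(\xi_k>x)$, so $\PP(\xi_k>x)\sim\pi_k\beta(x)$. The angular measure of $\BX$ is $\sum_k\pi_k\delta_{\bs_k}$.

We observe $n$ independent copies of $\BX$ and keep the $N_n$ copies whose norms exceed $u_n$. With $\beta_n=\beta(u_n)$, our only standing assumption on the thresholds is
\begin{equation}\label{e:level}
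u_n\to\infty,\qquad \E N_n=n\beta_n\to\infty .
\end{equation}
A retained observation has angle $\BY=\BX/\|\BX\|$, and its label $\ell$ is the smallest index maximizing $\xi_k$. We apply Section 3 to these labeled angles. The transition in the threshold is governed by
\[
\tau_n=n\beta_n^2=(\E N_n)^2/n .
\]

\cite{ads2022} place an extreme in cluster $k$ when $\xi_k>\pi_k^{1/\alpha}u_n$. If $\tau_n\to0$ then, for each $\vep>0$, with probability tending to one no observation has two of its $\xi_k$ above $\vep u_n$. For small $\vep$ the two labelings agree on this event, and our $\Delta$ is their $\Delta_B$. At lower thresholds their clusters can overlap, whereas the labels $\ell$ always give a partition.

The limits involve the following objects. For $k\ne j$ let
\[
\by_{kj}(t)=\frac{\bs_k+t\bs_j}{\|\bs_k+t\bs_j\|},\qquad
\bb_{kj}=\by_{kj}'(0)=\bs_j-\langle\bs_j,\bs_k\rangle\bs_k\ne\0,
\]
and
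\begin{equation}\label{e:nu}
\nu_{kj}(dt)=\tfrac12\pi_k\pi_j\|\bs_k+t\bs_j\|^{2\alpha}\,\alpha t^{-\alpha-1}\,dt,\qquad 0<t<1 .
\end{equation}
Let $W$ be independent of $\BZ$ with $\PP(W>x)=x^{-\alpha}$ for $x\ge1$, and set
\[
\bS^{(k)}=W^{-1}\sum_{j\ne k}\xi_j\bb_{kj}.
\]
Let $\mu$ be the law of a pair $(L,\bS)$ such that $\PP(L=k)=\pi_k$ and, given $L=k$, the vector $\bS$ is distributed as $\bS^{(k)}$.

\subsection{Averages over the extremal sample}

\begin{definition}
A continuous function $\psi$ from $\{1,\dots,p\}\times\bbS$ to a finite-dimensional space has \emph{order} $q>0$ if $\psi(k,\by)=\psi^0(k,\by-\bs_k)+o(\|\by-\bs_k\|^q)$ as $\by\to\bs_k$, where each $\psi^0(k,\cdot)$ is continuous on $\RR^d$ and positively homogeneous of degree $q$.
\end{definition}

\begin{theorem}\label{t:add}
Assume \eqref{e:level} and let $\psi$ have order $q$. Then $\Av_n(\psi)/a_n\Rightarrow\Lambda(\psi)$, where $a_n$ and $\Lambda$ are as follows.

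{\rm (I)} If $\E Z_1^q<\infty$, then $a_n=u_n^{-q}$ and $\Lambda(\psi)=\E\psi^0(L,\bS)$.

{\rm (II)} If $\alpha=q$ and $\E Z_1^q=\infty$, let $\cL(x)=\E\min(\|\BX\|,x)^q$ and let $b_n>0$ solve $b_n^q=n\beta_n\cL(b_n)$. Then
\[
a_n=u_n^{-q}\cL(\min(u_n,b_n)),\qquad \Lambda(\psi)=\frac12\sum_{k\ne j}\pi_k\pi_j\psi^0(k,\bb_{kj}).
\]

{\rm (III)} If $\alpha<q$ and $\tau_n\to0$, choose $h_n$ with $n\beta_n\beta(u_nh_n)\to1$. Then
\[
a_n=\frac{h_n^q}{n\beta_n},\qquad \Lambda(\psi)=\sum_{k\ne j}\Bigl(\frac{\pi_k\pi_j}2\Bigr)^{q/\alpha}\zeta_{kj}\,\psi^0(k,\bb_{kj}),
\]
where the $\zeta_{kj}$ are i.i.d.\ positive stable, with $\E e^{-s\zeta_{kj}}=\exp\{-\Gamma(1-\alpha/q)s^{\alpha/q}\}$.

{\rm (IV)} If $\alpha<q$ and $\tau_n\to\tau\in(0,\infty)$, then
\[
a_n=\beta_n,\qquad \Lambda(\psi)=\frac1\tau\sum_{k\ne j}\int_0^1\psi(k,\by_{kj}(t))\,\cM_{kj}(dt),
\]
where the $\cM_{kj}$ are independent Poisson processes with mean measures $\tau\nu_{kj}$.

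{\rm (V)} If $\alpha<q$ and $\tau_n\to\infty$, then
\[
a_n=\beta_n,\qquad \Lambda(\psi)=\sum_{k\ne j}\int_0^1\psi(k,\by_{kj}(t))\,\nu_{kj}(dt).
\]

The sums run over ordered pairs. In regimes {\rm (II)--(V)} we have $u_n^qa_n\to\infty$.
\end{theorem}

The list is exhaustive, since $\tau_n$ converges in $[0,\infty]$ along a subsequence of any subsequence. For asymptotically Pareto factors one may take
\[
a_n=\beta_n\log\min(\beta_n^{-1},n\beta_n)\ \text{ in (II)},\qquad a_n=\beta_n\tau_n^{q/\alpha-1}\ \text{ in (III)}.
\]
Indeed, if $\beta(x)\sim c_1x^{-\alpha}$, then in (II) $\cL(x)\sim c_1\alpha\log x$ and $\alpha\log b_n\sim\log(n\beta_n)$, and in (III) $h_n\sim\tau_n^{1/\alpha}$.

\subsection{The kernel matrix and its eigenvectors}

The next two theorems are our main results. Their limits are non-zero under the condition
\begin{equation}\label{e:nondeg}
g^0(k,\bb_{kj})\ne\0\quad\text{for some }k\ne j .
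\end{equation}
This always holds if $\theta\le1$. It also holds for every radial kernel with a negative radial derivative, because $\langle\bs_j-\bs_k,\bb_{kj}\rangle=\|\bb_{kj}\|^2>0$.

\begin{theorem}\label{t:light}
Assume \eqref{e:level} and $\E Z_1^{2\rho}<\infty$. Let $\mathcal K$ be the integral operator on $L^2(\mu)$ with the symmetric kernel $\kappa((k,\bx),(l,\by))=g^0_l(k,\bx-\by)$. Put
\[
\bar g_l(k,\bx)=\E g^0_l(k,\bx-\bS^{(l)}),\qquad \Sigma=\sum_{k=1}^p\pi_k\Cov\bigl(\bar g(k,\bS^{(k)})\bigr).
\]
Then
\[
u_n^{2\rho}\bigl(\|\Delta\|_{\rm F}^2,\ \|\Delta\|_{\rm op}^2,\ \cE_n^2\bigr)\cip
\Bigl(\|\kappa\|^2_{L^2(\mu\otimes\mu)},\ \|\mathcal K\|_{\rm op}^2,\ \tr(\Pi^{-1}K^{-1}\Sigma K^{-1})\Bigr).
\]
Under \eqref{e:nondeg} the three limits are positive.
\end{theorem}

For $\theta\ge1$ the first coordinate contains Theorems 2 and 5 of \cite{ads2022}, now with no restriction on the thresholds and with $\alpha=2\theta$ included. (The factor $u_n^2$ printed in their Theorem 2 should be $u_n$, as its proof shows.) For heavier tails a single $p\times p$ matrix determines all three limits.

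\begin{theorem}\label{t:heavy}
Assume \eqref{e:level}, and suppose that one of the regimes {\rm (II)--(V)} holds with $q=2\rho$. Let $a_n$ and $\Sigma=\Lambda(gg^\top)$ be given by Theorem \ref{t:add}, where $(gg^\top)^0=g^0(g^0)^\top$. Then
\[
a_n^{-1}\bigl(\|\Delta\|_{\rm F}^2,\ \|\Delta\|_{\rm op}^2,\ \cE_n^2\bigr)\Rightarrow
\Bigl(2\tr(\Pi\Sigma),\ \|\Pi^{1/2}\Sigma\Pi^{1/2}\|_{\rm op},\ \tr(\Pi^{-1}K^{-1}\Sigma K^{-1})\Bigr).
\]
Under \eqref{e:nondeg} the three limits are almost surely positive.
\end{theorem}

Theorem 4 of \cite{ads2022} corresponds to the first coordinate in regime (III), for $\theta\ge1$ and asymptotically Pareto factors.\footnote{The rate and the index of stability agree. The weights printed in the limit there differ from ours, and we derive ours from the start.} Its conclusion does not extend to lower thresholds. For example, in regime (V),
\[
\frac{\|\Delta\|_{\rm F}^2}{\beta_n}\cip2\sum_{k\ne j}\sum_{l=1}^p\pi_l\int_0^1\bigl[R(\by_{kj}(t)-\bs_l)-R(\bs_k-\bs_l)\bigr]^2\nu_{kj}(dt).
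\]
This limit is deterministic, and it depends on the values of $R$ along whole arcs.

\subsection{The preimages}

From now on $m$ is any number of components with $p\le m\le N_n$; it may depend on the data. The limit of the criterion \eqref{e:fn} is
\[
f(\bv,\bz)=\sum_{l=1}^p\pi_lR(\bz-\bs_l)R(\bv-\bs_l).
\]
For $\theta\le1$ we call the atoms \emph{well separated} if, for some $\eta>0$,
\begin{equation}\label{e:sep}
f(\bv,\bz)\le\max_kf(\bs_k,\bz)-\eta\min_k\|\bv-\bs_k\|^\theta\qquad\text{for all }\bv,\bz\in\bbS .
\end{equation}

\begin{theorem}\label{t:cusp}
Assume \eqref{e:level}. Suppose that $\theta\le1$, that $R$ is $\theta$-H\"older on $\RR^d$, and that \eqref{e:sep} holds. Then, for every $\alpha>0$,
\[
\sup_{\bz\in\bbS}\min_k\|T_n(\bz)-\bs_k\|=O_P(u_n^{-1}).
\]
If $\bs_k$ is the only maximizer of $f(\cdot,\bz)$, then the distance from $u_n(T_n(\bz)-\bs_k)$ to the set of maximizers over $\bx\perp\bs_k$ of
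\begin{align*}
\Psi(\bx)={}&-d_\theta\pi_kR(\bz-\bs_k)\,\E\bigl[\|\bx-\bS^{(k)}\|^\theta-\|\bS^{(k)}\|^\theta\bigr]\\
&+\one(\theta=1)\sum_{l\ne k}\pi_lR(\bz-\bs_l)\langle\nabla R(\bs_k-\bs_l),\bx\rangle
\end{align*}
tends to zero in probability.
\end{theorem}

For the exponential kernel the maximizers of $\Psi$ are geometric quantiles of $\bS^{(k)}$ in the sense of \cite{chaudhuri1996}, which explains why no moments are needed. The rate cannot be improved in general. Take this kernel, $p=2$ and $Z_1>0$ almost surely. Then $\bS^{(k)}$ is a positive multiple of $\bb_{kj}$, and both terms of $\Psi$ have a positive derivative at $\0$ in the direction $\bb_{kj}$. Hence $\0$ is not a maximizer.

The following result verifies the hypotheses for the standard kernels, and shows that the bound $\theta\le1$ is sharp.

\begin{proposition}\label{p:power}
Assume \eqref{e:level} and let $R(\bx)=\exp(-\gamma\|\bx\|^\theta)$.

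{\rm (i)} If $\theta\le1$, the hypotheses of Theorem \ref{t:cusp} hold for all sufficiently large $\gamma$.

{\rm (ii)} If $\theta>1$ and $p=2$, then for every $\gamma>0$ there is $\vep>0$ such that
\[
\PP\Bigl(\inf_{\bz\in\bbS}\min_k\|T_n(\bz)-\bs_k\|\ge\vep\Bigr)\to1 .
\]
\end{proposition}

For smooth kernels the natural reference point is therefore the preimage $T_n^{(0)}(\bz)$ computed from the noise-free sample $(\bs_{\ell_i})$. It maximizes the function $f_n^{(0)}(\cdot,\bz)$ obtained from $f$ by replacing $\pi_l$ with $\hat\pi_l$.

\begin{theorem}\label{t:smooth}
Assume \eqref{e:level} and $R\in C^2(\RR^d)$. Suppose that $f(\cdot,\bz)$ has a unique maximizer on $\bbS$, at which its Hessian on $\bbS$ is negative definite. Then
\[
\|T_n(\bz)-T_n^{(0)}(\bz)\|=O_P(M_1).
\]
The order of $M_1$ is given by Theorem \ref{t:add} with $q=1$. In the setting of Theorem \ref{t:heavy}, $M_1=o_P(a_n^{1/2})$.
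\end{theorem}

For instance, take the Gaussian kernel, Pareto factors with $1<\alpha<2$, and $N_n\gg\sqrt n$. The eigenvector error is then of exact order $u_n^{-\alpha/2}$, while these preimages move by only $O_P(u_n^{-1})$.

\section*{Appendix}

We use three standard facts about regular variation; see \cite{bingham1987} and \cite{resnick2007}. First, $\beta(x/p)\le c\beta(x)$ for all $x>0$. Second, let $\bm\xi_{-k}$ be the vector $(\xi_1,\dots,\xi_p)$ with its $k$th entry set to zero, let $|\cdot|$ be the maximum norm, and let $\be_j$ be the coordinate vectors. By independence, as $x\to\infty$,
\begin{equation}\label{e:axes}
\frac{\PP(\bm\xi_{-k}/x\in\cdot)}{\beta(x)}\to\sum_{j\ne k}\pi_j\int_0^\infty\delta_{r\be_j}(\cdot)\,\alpha r^{-\alpha-1}dr
\end{equation}
weakly on each set $\{|\cdot|>\vep\}$. Third, Karamata's theorem gives
\begin{equation}\label{e:karamata}
\int_0^xt^{q-1}\beta(t)\,dt\sim\frac{x^q\beta(x)}{q-\alpha}\qquad(q>\alpha).
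\end{equation}
For $q=\alpha$ it says that $\cL(x)=\int_0^xqt^{q-1}\beta(t)\,dt$ is slowly varying and that $x^q\beta(x)=o(\cL(x))$.

Write $\PP_n$ and $\E_n$ for probability and expectation given $\|\BX\|>u_n$. Let $\bom=\bm\xi_{-\ell}/\xi_\ell\in[0,1]^p$. Then $\BY=\by_\ell(\bom)$, where $\by_k(\bt)$ is the direction of $\bs_k+\sum_jt_j\bs_j$. The latter vector has norm at least one, so for $\bt\in[0,1]^p$ with $t_k=0$,
\begin{equation}\label{e:taylor}
\by_k(\bt)=\bs_k+\sum_{j\ne k}t_j\bb_{kj}+O(|\bt|^2).
\end{equation}
Put $\nu^1_{kj}=\nu_{kj}$, and $\nu^0_{kj}(dt)=\frac12\pi_k\pi_j\alpha t^{-\alpha-1}dt$ on $(0,\infty)$. For $h\in\{0,1\}$ let $\nu^h=\sum_{k\ne j}\int\delta_{(k,t\be_j)}\,\nu^h_{kj}(dt)$.

\begin{lemma}\label{l:main}
Let $u_n\to\infty$.

{\rm (i)} $\PP_n(u_n|\bom|>x)\le c\beta(x)$ for all $n$ and all $x>0$.

{\rm (ii)} $\PP_n(\ell=k,\,u_n\bom\in\cdot)\to\pi_k\PP(\bm\xi_{-k}/W\in\cdot)$ weakly.

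{\rm (iii)} Suppose that either $h_n\equiv h=1$, or $h_n\to h=0$ and $u_nh_n\to\infty$. Then, for every $\vep\in(0,1)$,
\[
\frac{\PP_n((\ell,\bom/h_n)\in\cdot)}{\beta(u_nh_n)}\to\nu^h\quad\text{weakly on }\{(k,\bt):|\bt|>\vep\}.
\]
\end{lemma}

\begin{proof}
If $\|\BX\|>u_n$, then $\xi_\ell>u_n/p$. If also $u_n|\bom|>x$, then $\xi_j>x/p$ for some $j\ne\ell$. By independence this has probability at most $p^2\beta(u_n/p)\beta(x/p)$, which gives (i).

Next, $\beta_n^{-1}\PP(\xi_k/u_n\in dx)\to\pi_k\alpha x^{-\alpha-1}dx$ weakly on $(1/p,\infty)$. Take the product with the law of $\bm\xi_{-k}$, and use the coordinates $(x,\by)=(\xi_k/u_n,\bm\xi_{-k})$. On $\{\ell=k\}$ we have $u_n\bom=\by/x$. The indicator of $\{\ell=k,\|\BX\|>u_n\}$ converges to $\one(x>1)$, locally uniformly off $\{x=1\}$. The extended continuous mapping theorem gives (ii).

For (iii), take instead the product with \eqref{e:axes}, in the coordinates $(x,\by)=(\xi_k/u_n,\bm\xi_{-k}/(u_nh_n))$. Now $\bom/h_n=\by/x$, and only the region $x>1/p$, $|\by|>\vep/p$ contributes. Off a closed null set of the limiting product measure, the same indicator converges locally uniformly to that of
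\[
\Bigl\{h|\by|<x,\ \Bigl\|x\bs_k+h\sum_jy_j\bs_j\Bigr\|>1\Bigr\}.
\]
The boundary $|\by|=\vep x$ is null as well. Let $\varphi$ be bounded and continuous on $\{|\bt|>\vep\}$ and zero elsewhere. Then $\E_n[\varphi(\bom/h_n);\ell=k]/\beta(u_nh_n)$ converges to
\[
\sum_{j\ne k}\pi_k\pi_j\iint\varphi(r\be_j/x)\,\one\bigl(hr<x,\ \|x\bs_k+hr\bs_j\|>1\bigr)\,\alpha^2(xr)^{-\alpha-1}dr\,dx .
\]
Substitute $r=xt$. The integral of $\alpha x^{-2\alpha-1}$ over $x>\|\bs_k+ht\bs_j\|^{-1}$ equals $\frac12\|\bs_k+ht\bs_j\|^{2\alpha}$, and we obtain $\sum_{j\ne k}\int\varphi(t\be_j)\,\nu^h_{kj}(dt)$.
\end{proof}

Given $N_n$, the retained observations are i.i.d.\ with law $\PP_n$, and $N_n/(n\beta_n)\cip1$. Part (ii), \eqref{e:taylor} and Chebyshev's inequality therefore show that
\begin{equation}\label{e:emp}
\mu_n:=\frac1{N_n}\sum_i\delta_{(\ell_i,u_n\BD_i)}\to\mu\quad\text{weakly, in probability.}
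\end{equation}
In particular $\hat\Pi\cip\Pi$, and $M_q\cip0$ for every $q>0$.

\subsection*{Proof of Theorem \ref{t:add}}

By conditioning on $N_n$, it suffices to treat an i.i.d.\ sample from $\PP_n$ of any deterministic size $N\sim n\beta_n$. For $|\bt|\le1/h$ put $\psi_h(k,\bt)=h^{-q}\psi(k,\by_k(h\bt))$. By \eqref{e:taylor},
\begin{equation}\label{e:psih}
\|\psi_h(k,\bt)\|\le c|\bt|^q,\qquad \psi_h(k,\bt)\to\psi_0(k,\bt):=\psi^0\Bigl(k,\sum_{j\ne k}t_j\bb_{kj}\Bigr)
\end{equation}
locally uniformly as $h\to0$.

\smallskip
\emph{Regime (I).} The variables $u_n^q\psi(\ell,\BY)=\psi_{1/u_n}(\ell,u_n\bom)$ converge in law to $\psi^0(L,\bS)$ by Lemma \ref{l:main}(ii). They are uniformly integrable by Lemma \ref{l:main}(i), since $\E\|\BX\|^q<\infty$. The weak law of large numbers for uniformly integrable arrays gives the claim.

\smallskip
\emph{Regime (II).} The function $x^{-q}\cL(x)=\E\min(\|\BX\|/x,1)^q$ is positive, continuous and non-increasing, and tends to zero. Hence $b_n$ exists for large $n$, and $x_n=\min(u_n,b_n)$ satisfies
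\[
x_n\to\infty,\qquad x_n^q\le n\beta_n\cL(x_n),\qquad u_n^qa_n=\cL(x_n)\to\infty .
\]
Discard the terms with $u_n|\bom_i|>x_n$. If $x_n=u_n$ there are none. Otherwise the probability that there is one is at most $cN\beta(b_n)\sim cb_n^q\beta(b_n)/\cL(b_n)\to0$. By Lemma \ref{l:main}(i) and \eqref{e:karamata}, each coordinate of what remains of $u_n^q\Av_n(\psi)$ has variance at most
\[
\frac cN\int_0^{x_n}t^{2q-1}\beta(t)\,dt\le\frac{c\,x_n^{2q}\beta(x_n)}N\le c\,\cL(x_n)\,x_n^q\beta(x_n)=o(\cL(x_n)^2).
\]

It remains to find the mean. Let
\[
J_n(x)=u_n^q\E_n\bigl[\psi(\ell,\BY);\ x/e<u_n|\bom|\le x\bigr].
\]
We always have $\|J_n(x)\|\le cx^q\beta(x)$. Along any sequence with $x\to\infty$ and $x/u_n\to0$, Lemma \ref{l:main}(iii) with $h_n=x/u_n$ and \eqref{e:psih} give
\[
\frac{J_n(x)}{x^q\beta(x)}\to\int_{1/e<|\bt|\le1}\psi_0\,d\nu^0=q\Lambda(\psi).
\]
Also $\cL(x)-\cL(x/e)\sim qx^q\beta(x)$. Since the sequence was arbitrary, for each $\vep>0$ there is an integer $i_0$ such that, for large $n$ and all $x\in[e^{i_0},e^{-i_0}u_n]$,
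\[
\bigl\|J_n(x)-[\cL(x)-\cL(x/e)]\Lambda(\psi)\bigr\|\le\vep[\cL(x)-\cL(x/e)].
\]
Sum this over the points $x=x_ne^{-i}\ge e^{i_0}$ with $i\ge i_0$. The increments of $\cL$ add up to $\cL(x_ne^{-i_0})+O(1)\sim\cL(x_n)$. The terms with $0\le i<i_0$ contribute $O(x_n^q\beta(x_n))=o(\cL(x_n))$ to the mean. The remaining range lies in $\{u_n|\bom|\le e^{i_0}\}$ and contributes $O(1)$. As $\vep$ is arbitrary, the mean is $\cL(x_n)[\Lambda(\psi)+o(1)]$.

\smallskip
\emph{Regimes (III)--(V).} In (III) we have $\beta(u_nh_n)\to0$ and $\beta(u_n)/\beta(u_nh_n)\sim\tau_n\to0$. Hence $u_nh_n\to\infty$ and $h_n\to h=0$. In (IV) and (V) set $h_n=h=1$. In all three cases $a_n\sim h_n^q\beta(u_nh_n)$, so $u_n^qa_n\to\infty$ because $q>\alpha$. The sequence $\sigma_n=N\beta(u_nh_n)$ tends to $\sigma=1$, $\tau$ and $\infty$, respectively, and
\begin{equation}\label{e:sum}
\frac{\Av_n(\psi)}{h_n^q\beta(u_nh_n)}=\frac1{\sigma_n}\sum_{i=1}^N\psi_{h_n}(\ell_i,\bom_i/h_n).
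\end{equation}
Fix $\vep\in(0,1)$. By Lemma \ref{l:main}(i) and \eqref{e:karamata}, the terms with $|\bom_i|\le\vep h_n$ contribute to \eqref{e:sum} a vector whose expected norm is at most
\begin{equation}\label{e:small}
\frac c{\beta(u_nh_n)}\int_0^\vep t^{q-1}\beta(u_nh_nt)\,dt\to\frac{c\,\vep^{q-\alpha}}{q-\alpha}.
\end{equation}

By Lemma \ref{l:main}(iii), the number of other terms is binomial with mean asymptotic to $\sigma_n\nu^h(|\bt|>\vep)$. Given this number, the corresponding points $(\ell_i,\bom_i/h_n)$ are i.i.d., and their law converges to the normalized restriction of $\nu^h$ to $\{|\bt|>\vep\}$. If $\sigma<\infty$, their contribution thus converges in law to $\sigma^{-1}\int_{|\bt|>\vep}\psi_h\,d\cM$, where $\cM$ is a Poisson process with mean measure $\sigma\nu^h$. In (V) the summands are bounded, so their contribution has variance $O(1/\sigma_n)$ and converges in probability to $\int_{|\bt|>\vep}\psi_1\,d\nu^1$.

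Since $\int_{|\bt|\le1}|\bt|^q\,d\nu^h<\infty$, these limits converge almost surely to the full integrals as $\vep\to0$. By \eqref{e:small} and Markov's inequality, the full integrals are the weak limits of \eqref{e:sum}. This is the assertion in (IV) and (V). In (III), use $\psi_0(k,t\be_j)=t^q\psi^0(k,\bb_{kj})$. The sum of the $q$th powers of the points of a Poisson process with mean measure $\nu^0_{kj}$ has Laplace transform
\[
\exp\Bigl\{-\int_0^\infty(1-e^{-st^q})\,\nu^0_{kj}(dt)\Bigr\}=\exp\bigl\{-\tfrac12\pi_k\pi_j\Gamma(1-\alpha/q)s^{\alpha/q}\bigr\},
\]
which gives the stated form. \qed

\subsection*{Proof of Theorem \ref{t:light}}

Theorem \ref{t:add}(I) gives $u_n^{2\rho}M_{2\rho}\cip\E\|\bS\|^{2\rho}$. Every subsequence has a further subsequence along which this convergence and \eqref{e:emp} hold almost surely. It suffices to prove the limits for a fixed outcome along such a subsequence.

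By Skorokhod's representation theorem there are maps $\chi_n=(L_n,\bS_n)$ and $\chi=(L,\bS)$ on $[0,1]$, with laws $\mu_n$ and $\mu$ under Lebesgue measure, such that $\chi_n\to\chi$ almost everywhere. Convergence of the moments makes the functions $\|\bS_n\|^{2\rho}$ uniformly integrable. By \eqref{e:g}, the kernels
\[
\kappa_n((k,\bx),(l,\by))=u_n^\rho\bigl[R(\bs_k-\bs_l+(\bx-\by)/u_n)-R(\bs_k-\bs_l)\bigr]
\]
are bounded by $c(\|\bx\|^\rho+\|\by\|^\rho)$ and converge locally uniformly to $\kappa$. Vitali's theorem yields
\begin{equation}\label{e:L2}
\kappa_n(\chi_n(t),\chi_n(t'))\to\kappa(\chi(t),\chi(t'))\quad\text{in }L^2([0,1]^2).
\end{equation}
Composing a kernel with a measure-preserving map does not change the non-zero eigenvalues of its integral operator. The operators in \eqref{e:L2} thus have the non-zero eigenvalues of $u_n^\rho\Delta$ and of $\mathcal K$, respectively. This proves the first two limits.

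The $(i,l)$ entry of $N_n^{1/2}u_n^\rho\Delta H\hat\Pi^{-1}$ is the average of $\kappa_n((\ell_i,u_n\BD_i),\cdot)$ over cluster $l$. Denote the $i$th row by $\bar g_n(\ell_i,u_n\BD_i)^\top$. Multiplication by $Q$ subtracts cluster means, so
\[
u_n^{2\rho}F^\top F=\sum_k\hat\pi_k\Cov\bigl(\bar g_n(\chi_n)\mid L_n=k\bigr).
\]
Multiply the left side of \eqref{e:L2} by $\hat\pi_l^{-1}\one(L_n(t')=l)$ and integrate in $t'$. This shows that $\bar g_n(\chi_n)\to\bar g(\chi)$ in $L^2$. Hence $u_n^{2\rho}F^\top F\to\Sigma$, and \eqref{e:detE1} gives the third limit.

Finally, suppose that $g^0_l(k,\bb_{kj})\ne0$. Since $g^0$ is $\rho$-H\"older,
\[
\bigl|\bar g_l(k,\bS^{(k)})-(\xi_j/W)^\rho g^0_l(k,\bb_{kj})\bigr|\le c\Bigl(1+\sum_{i\ne j,k}\xi_i^\rho\Bigr).
\]
The variable $\xi_j$ is unbounded and independent of the others, so $\bar g_l(k,\bS^{(k)})$ is not constant. Thus $\Sigma\ne0$. Also $\kappa\ne0$ in $L^2(\mu\otimes\mu)$, because $\bar g_l$ is a conditional mean of $\kappa$. \qed

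\subsection*{Proof of Theorem \ref{t:heavy}}

By \eqref{e:g}, the function $gg^\top$ has order $2\rho$. Theorem \ref{t:add} gives $\hat\Sigma/a_n\Rightarrow\Sigma$ and $M_{2\rho}=O_P(a_n)$. Since $u_n^{2\rho}a_n\to\infty$, we can choose $x_n\to\infty$ with $(x_n/u_n)^\rho=o(a_n^{1/2})$. The Cauchy--Schwarz inequality and \eqref{e:emp} give
\begin{equation}\label{e:negl}
M_\rho\le(x_n/u_n)^\rho+M_{2\rho}^{1/2}\,\mu_n(\|\bx\|>x_n)^{1/2}=o_P(a_n^{1/2}).
\end{equation}
The joint convergence now follows from \eqref{e:detF}, \eqref{e:detop}, \eqref{e:detE2} and $\hat\Pi\cip\Pi$.

The matrix $\Sigma$ is non-negative definite, so the limits are positive whenever $\Sigma\ne0$. Under \eqref{e:nondeg} this is clear in (II) and (III). In (IV) and (V), note that $g(k,\by_{kj}(t))=t^\rho g^0(k,\bb_{kj})+o(t^\rho)$ is non-zero for all small $t>0$, and that $\nu_{kj}$ has infinite mass near zero. \qed

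\subsection*{Proof of Theorem \ref{t:cusp}}

Every subsequence has a further subsequence along which \eqref{e:emp} holds almost surely. It is enough to prove boundedness and convergence for a fixed outcome along such a subsequence. Then $M_\theta\to0$ and $\hat\Pi\to\Pi$, so \eqref{e:split} and the uniform continuity of $R$ give
\begin{equation}\label{e:unif}
\sup_{\bv,\bz\in\bbS}|f_n(\bv,\bz)-f(\bv,\bz)|\to0 .
\end{equation}
This step is valid for every $\theta\in(0,2]$.

Let $\bz_n\to\bz$ and fix $k$. The H\"older condition gives $|R(\bv-\BY_i)-R(\bs_k-\BY_i)|\le c\|\bv-\bs_k\|^\theta$, and hence $\|\br_\bv-\br_{\bs_k}\|\le c\|\bv-\bs_k\|^\theta$. Further, $\|P\br_{\bz_n}\|\le cM_\theta^{1/2}\to0$, and the average of $|R(\bz_n-\BY_i)-R(\bz-\bs_{\ell_i})|$ tends to zero. Therefore \eqref{e:split} gives, uniformly in $\bv\in\bbS$,
\begin{equation}\label{e:incr}
\begin{split}
f_n(\bv,\bz_n)-f_n(\bs_k,\bz_n)={}&\frac1{N_n}\sum_iR(\bz-\bs_{\ell_i})\bigl[R(\bv-\BY_i)-R(\bs_k-\BY_i)\bigr]\\
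&+o(1)\|\bv-\bs_k\|^\theta .
\end{split}
\end{equation}

Suppose that the first assertion fails. Along a subsequence there are then points $\bz_n\to\bz$ and maximizers $\bv_n\to\bv$ of $f_n(\cdot,\bz_n)$ with $u_n\min_k\|\bv_n-\bs_k\|\to\infty$. By \eqref{e:unif}, $\bv$ maximizes $f(\cdot,\bz)$. By \eqref{e:sep}, $\bv=\bs_k$ for some $k$. Put $t_n=\|\bv_n-\bs_k\|$, so that $t_n\to0$ and $u_nt_n\to\infty$.

Apply \eqref{e:incr} at $\bv_n$. Replacing $\BY_i$ by $\bs_{\ell_i}$ changes the bracket by at most $c\min(t_n,\|\BD_i\|)^\theta$. The average of these bounds is
\[
c\,t_n^\theta\int\min\bigl(1,\|\bx\|/(u_nt_n)\bigr)^\theta d\mu_n=o(t_n^\theta),
\]
because $(\mu_n)$ is tight. Replacing $\hat\pi_l$ by $\pi_l$ also costs $o(t_n^\theta)$. Hence, by \eqref{e:sep},
\[
0\le f_n(\bv_n,\bz_n)-f_n(\bs_k,\bz_n)=f(\bv_n,\bz)-f(\bs_k,\bz)+o(t_n^\theta)\le-\eta t_n^\theta+o(t_n^\theta),
\]
a contradiction.

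Now fix $\bz$ such that $\bs_k$ is the only maximizer of $f(\cdot,\bz)$. By \eqref{e:unif} and the first assertion, $u_n(T_n(\bz)-\bs_k)$ is bounded. Consider sequences $\bx_n\to\bx$ with $\bs_k+\bx_n/u_n\in\bbS$. Their possible limits are exactly the vectors $\bx\perp\bs_k$. In \eqref{e:incr} take $\bv=\bs_k+\bx_n/u_n$ and write $(l,\by)=(\ell_i,u_n\BD_i)$. The bracket multiplied by $u_n^\theta$ is bounded by $c\|\bx_n\|^\theta$. By \eqref{e:g} it converges to $g^0_l(k,\bx-\by)-g^0_l(k,-\by)$, locally uniformly in $\by$. Integrating against $\mu_n$, we obtain
\[
u_n^\theta\bigl[f_n(\bs_k+\bx_n/u_n,\bz)-f_n(\bs_k,\bz)\bigr]\to\Psi(\bx).
\]
Thus every limit point of $u_n(T_n(\bz)-\bs_k)$ maximizes $\Psi$ over $\bx\perp\bs_k$. \qed

\subsection*{Proof of Proposition \ref{p:power}}

(i) The kernel is $\theta$-H\"older because $\bx\mapsto\|\bx\|^\theta$ is. Let $\delta=\frac12\min_{k\ne l}\|\bs_k-\bs_l\|\le1$, and take $\gamma\ge1$ so large that $R(\bx)+\|\nabla R(\bx)\|\le1/(8p)$ for $\|\bx\|\ge\delta$. Fix $\bz$, and put $\varrho_l=\pi_lR(\bz-\bs_l)$ and $\varrho=\max_l\varrho_l$. Then $\max_lf(\bs_l,\bz)\ge\varrho$, and $\varrho$ is bounded away from zero uniformly in $\bz$.

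Let $\bs_k$ be an atom nearest to $\bv$, and let $t=\|\bv-\bs_k\|$, so that $t^\theta\le2$. All other atoms are at distance at least $\delta$ from $\bv$. If $t\ge\delta$ or $\varrho_k\le\varrho/2$, then
\[
f(\bv,\bz)\le\tfrac58\varrho\le\max_lf(\bs_l,\bz)-\tfrac18\varrho\,t^\theta .
\]
Otherwise the segment from $\bs_k$ to $\bv$ stays at distance at least $\delta$ from the other atoms, and $1-e^{-\gamma t^\theta}\ge t^\theta/2$. Hence
\[
f(\bv,\bz)-f(\bs_k,\bz)\le-\tfrac14\varrho\,t^\theta+\tfrac18\varrho\,t\le-\tfrac18\varrho\,t^\theta .
\]
This proves \eqref{e:sep}.

(ii) Here $R$ is differentiable at the origin, with zero gradient. For $\{k,j\}=\{1,2\}$, the derivative of $f(\cdot,\bz)$ at $\bs_k$ in the tangent direction $\bb_{kj}$ is
\[
\pi_jR(\bz-\bs_j)\langle\nabla R(\bs_k-\bs_j),\bb_{kj}\rangle>0 .
\]
The continuous function $\bz\mapsto\max_\bv f(\bv,\bz)-\max_kf(\bs_k,\bz)$ is therefore positive on the compact set $\bbS$. By uniform continuity there are $\vep,\eta>0$ such that $f(\bv,\bz)\le\max f(\cdot,\bz)-\eta$ for all $\bz$ and all $\bv$ within $\vep$ of an atom. Since \eqref{e:unif} holds in probability, the claim follows. \qed

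\subsection*{Proof of Theorem \ref{t:smooth}}

Here $\theta=2$ and $\rho=1$. We suppress $\bz$. Since $\hat\Pi\cip\Pi$, the functions $f_n^{(0)}$ converge to $f$ in $C^2(\bbS)$, in probability. The assumption on $f$ then provides $\eta>0$ such that, with probability tending to one,
\[
f_n^{(0)}(T_n^{(0)})-f_n^{(0)}(\bv)\ge\eta\|\bv-T_n^{(0)}\|^2\qquad\text{for all }\bv\in\bbS .
\]
The function $f_n-f_n^{(0)}$ is Lipschitz with constant $cM_1$. Indeed, the gradient in $\bv$ of
\[
R(\bz-\BY_i)R(\bv-\BY_i)-R(\bz-\bs_{\ell_i})R(\bv-\bs_{\ell_i})
\]
is bounded by $c\|\BD_i\|$ on the unit ball, and \eqref{e:split} gives
\[
|(\br_\bv-\br_{\bv'})^\top P\br_\bz|\le\lambda_{m+1}\|\phi(\bv)-\phi(\bv')\|\,\|\phi(\bz)\|\le cM_2\|\bv-\bv'\|\le cM_1\|\bv-\bv'\| .
\]
As $f_n(T_n)\ge f_n(T_n^{(0)})$, on the same event
\[
\eta\|T_n-T_n^{(0)}\|^2\le(f_n-f_n^{(0)})(T_n)-(f_n-f_n^{(0)})(T_n^{(0)})\le cM_1\|T_n-T_n^{(0)}\| .
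\]
This proves the bound. The last assertion is \eqref{e:negl}. \qed

\end{document}
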